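# Gluing conditionals in tropical probability theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when tropical conditionals, prescribed on several blocks of variables, come from a single tropical diagram. We show that agreement on overlaps is always sufficient if and only if any two blocks share at most one variable. The realization is exact when the data are countable combinations of classical diagrams, and approximate with bounded entropy for general data. Two conditionals that agree on their overlap can always be glued approximately, but already with two shared variables the entropy may have to tend to infinity.

## 1. Introduction

Matveev and Portegies [MP18, MP19b] associate to a tuple of random variables its tropical diagram, which records what remains of its independent powers when changes of sublinear entropy are ignored. In [MP19a] they show that conditioning passes to this setting. It turns a tropical diagram into a single tropical diagram, rather than a family, and it is linear and Lipschitz.

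In the present article we study the inverse problem. For each of several blocks of variables we prescribe the tropical diagram of that block conditioned on all the other variables. The prescriptions have to agree on overlaps. Is that enough for them to come from one diagram?

For marginal distributions, Vorob'ev [Vor62] showed that agreement always suffices exactly when the blocks form an acyclic hypergraph. For tropical conditionals the criterion is different: cycles do no harm, and what matters is whether two blocks share two variables (Theorem 3.1). For example, take three arbitrary pairs of finite random variables, with positive real weights chosen so that their conditional entropies match. They are always the three conditionals of a tropical triple.

The obstruction for two blocks is not an information inequality. Two conditionals that agree on their overlap can always be approximated by those of a single diagram (Theorem 3.2). We construct two for which every such approximation has unbounded entropy.

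The compatibility of ordinary conditional distributions is a classical subject [AP89]; see [Eme26] for recent work. There the fibres lie in a given product of alphabets, and the question comes down to identities between ratios of probabilities. Tropical conditioning forgets how the fibres are placed, so those criteria do not apply. For entropy vectors, gluing along a common restriction is Matúš's adhesivity [Mat07, Csi19]. Our problem is the analogue with contraction in place of restriction, and the two operations are not symmetric, since the entropy region is not closed under duality [Kac18]. A combinatorial relative is the construction of polyhedra with prescribed links [Vdo03]. We know of no earlier treatment of the tropical problem.

Section 2 collects preliminaries and Section 3 states the results. They are proved in Sections 4–6.

## 2. Preliminaries

Random variables take finitely many values and logarithms are binary. The letter $C$ denotes constants that depend only on the number of variables. We write
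$$D(X,Y\mid Q)=H(X\mid Y,Q)+H(Y\mid X,Q).$$

### 2.1. Tropical tuples

We identify a tuple $\mathcal X=(X_i)_{i\in N}$ with the minimal diagram of its joint variables $X_I$, $I\subset N$. Set
$$\mathbf k(\mathcal X,\mathcal Y)=\min\sum_{i\in N}D(X_i,Y_i),\qquad \kappa(\mathcal X,\mathcal Y)=\lim_{n\to\infty}\tfrac1n\mathbf k(\mathcal X^n,\mathcal Y^n),$$
where the minimum is over couplings. The entropy distance of [MP18] sums over all joint variables. It differs from ours by a bounded factor and gives the same tropical diagrams.

Write $\vec{\mathcal X}$ for the tropical diagram of the sequence $(\mathcal X^n)$. We call the elements $\frac1n\vec{\mathcal X}$ *rational*. Their closure $\mathbf P[N]$ is the space of *tropical tuples*. By [MP19b] it is a closed convex cone in a Banach space whose norm induces $\kappa$, and addition corresponds to the independent product.

Entropies of joint variables are linear and Lipschitz on this cone, so Shannon's inequalities hold there. Forming a new tuple out of joint variables and constants is also linear and Lipschitz. The norm is $\|x\|=\sum_iH(X_i)$.

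A tropical tuple is *discrete* if it is the sum of a convergent series of rational ones. Every convergent non-negative combination of tuples $\vec{\mathcal X}$ is discrete.

### 2.2. Conditioning

For a classical tuple $\mathcal X$ and a variable $Q$ defined on the same space, put
$$[\mathcal X\mid Q]=\sum_qp(q)\,\overrightarrow{\mathcal X|q}.$$
This operation extends to a linear Lipschitz map of tropical tuples [MP19a, Corollary 3.2 and Section 3.5]. By [MP19a, Corollary 3.5],
$$\kappa\big(\vec{\mathcal X},[\mathcal X\mid Q]\big)\le C\,H(Q).\tag{2.1}$$
Conditioning preserves discreteness and does not increase the norm.

For $S\subset N$, the *conditional* of $x\in\mathbf P[N]$ on the block $S$ is
$$c_Sx=[X_S\mid X_{N\setminus S}]\in\mathbf P[S].$$
For $T\subset S$ we have $c_Tc_S=c_T$. This is clear for classical tuples and follows in general by continuity.

### 2.3. Charts, hashes and recognition of conditionals

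**Lemma 2.1.** *Let $x=\frac1n\vec{\mathcal X}\in\mathbf P[N]$ and $y=\frac1n\vec{\mathcal Y}\in\mathbf P[S]$ satisfy $\kappa(c_Sx,y)<\varepsilon$. Replace $n,\mathcal X,\mathcal Y$ by $Mn,\mathcal X^M,\mathcal Y^M$, with $M$ sufficiently large. Then there is a coupling in which $\mathcal Y$ is independent of $Q=X_{N\setminus S}$ and*
$$\sum_{i\in S}D(X_i,Y_i\mid Q)<\varepsilon n.$$

We call such a copy of $\mathcal Y$ a *chart*.

*Proof.* Before the replacement, $[X_S\mid Q]$ is represented by the products $\bigotimes_q(X_S|q)^{\lfloor Mp(q)\rfloor}$. For $\bar q\in Q^M$, the fibre $X_S^M|\bar q$ is a product of the same factors, with multiplicities that differ by $o(M)$ on average. So for large $M$ the average of $\mathbf k(X_S^M|\bar q,\mathcal Y^M)$ is less than $\varepsilon nM$. Use an optimal coupling in each fibre. ∎

The next lemma is the standard property of random binning.

**Lemma 2.2.** *Let $X,\Sigma_1,\dots,\Sigma_r$ be random variables and $b\ge0$. There are functions $W_M$ of $X^M$ such that*
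$$\tfrac1MH(W_M\mid\Sigma_s^M)\to\min\{b,H(X\mid\Sigma_s)\}\quad\text{for all }s.$$

*Proof.* Take a uniformly random function with $\lceil2^{bM}\rceil$ values. The upper bound holds for every such function. Given $\Sigma_s^M$ and the event of joint typicality, its expected collision probability is at most $2^{-bM}+2^{-M(H(X|\Sigma_s)-o(1))}$. This gives the lower bound in expectation, hence in probability, so one function works for all $s$. ∎

Thus a rational tuple can be extended, after passing to a high power, by a *hash of $X$ at rate $b$*. This is a function $W$ of $X$ for which finitely many chosen entropies $H(W\mid\Sigma)$ are arbitrarily close to $\min\{b,H(X\mid\Sigma)\}$.

**Lemma 2.3.** *In a tropical tuple containing $X_i,Y_i$ $(i\in S)$ and $Q$,*
$$\kappa\big([X_S\mid Q],Y_S\big)\le C\Big(I(Y_S;Q)+\sum_{i\in S}D(X_i,Y_i\mid Q)\Big).$$

*Proof.* By continuity and homogeneity we may assume the tuple is classical. Coupling fibre by fibre gives $\kappa([X_S\mid Q],[Y_S\mid Q])\le\sum_iD(X_i,Y_i\mid Q)$.

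For the remaining distance we use a covering argument, as in [MP19c]. Let $r>I(Y_S;Q)$, and draw $\lceil2^{rM}\rceil$ independent words $\bar q_\tau$ from $Q^M$. Let $\tau$ be a uniform index, and let $\tilde Y$ have conditional law $Y_S^M|\bar q_\tau$.

The soft covering lemma [Wyn75, Cuf13] says that the expected total variation distance between the laws of $\tilde Y$ and $Y_S^M$ tends to zero. Choose words for which this distance tends to zero and the letter frequencies tend to the law of $Q$. Then $\mathbf k(\tilde Y,Y_S^M)=o(M)$ by Fano's inequality, and $\frac1M[\tilde Y\mid\tau]\to[Y_S\mid Q]$. Applying (2.1) to $\tilde Y$ and $\tau$ gives $\kappa(\vec Y_S,[Y_S\mid Q])\le Cr$. ∎

## 3. Gluing of conditionals

### 3.1. Consistent families

A *pattern* $\mathcal K$ is a cover of a finite set $N$ by non-empty *blocks*, none of which contains another. It is *linear* if distinct blocks share at most one index. It is *acyclic* if the blocks can be ordered so that each meets the union of the earlier ones inside a single earlier block.

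A family $y_S\in\mathbf P[S]$, $S\in\mathcal K$, is *consistent* if
$$c_{S\cap T}\,y_S=c_{S\cap T}\,y_T$$
whenever $S$ and $T$ meet. It is

- *realizable* if some $x\in\mathbf P[N]$ has $c_Sx=y_S$ for all blocks $S$;
- *boundedly realizable* if some bounded sequence $x_\nu\in\mathbf P[N]$ has $c_Sx_\nu\to y_S$ for all blocks $S$;
- *realizable in the limit* if there is such a sequence, not necessarily bounded.

Each property implies the next, and the last implies consistency.

### 3.2. Results

**Theorem 3.1.** *For a pattern $\mathcal K$ the following are equivalent.*

1. *$\mathcal K$ is linear.*
2. *Every consistent family of discrete tuples is realizable.*
3. *Every consistent family is boundedly realizable.*

*If $\mathcal K$ is not linear, some consistent family of discrete tuples is not boundedly realizable.*

**Theorem 3.2.** *If $\mathcal K$ is acyclic, every consistent family is realizable in the limit.*

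A tropical tuple with one entry is determined by its entropy [MP19b]. So the triangle pattern gives the following.

**Corollary 3.3.** *Three discrete tropical pairs $y_{12},y_{13},y_{23}$ are the conditionals of a tropical triple if and only if, for each $i$, the conditional entropy of the $i$-th entry given its partner is the same in the two pairs containing it.*

Applying both theorems to two blocks gives a second corollary.

**Corollary 3.4.** *For two blocks sharing at least two indices, the realizable families form a dense proper subset of the consistent ones. Hence no continuous function of the two conditionals that is non-negative on realizable families can be negative on a consistent one.*

We do not know whether discreteness can be dropped from statement 2 of Theorem 3.1.

## 4. Linear patterns

**Proposition 4.1.** *A consistent family on a linear pattern is boundedly realizable. If its members are discrete, it is realizable.*

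The idea is to take the independent product of all the data. Its conditionals are the required ones plus private noise, which we remove by conditioning on hashes. The use of hashes to remove private information is familiar from the tightening of polymatroids [MC16].

Let $y$ be the independent sum of the $y_S$. It is a tuple with entries $Y^S_i$, $i\in S\in\mathcal K$. Put $Y^S=(Y^S_i)_{i\in S}$ and $X_i=(Y_i^S)_{S\ni i}$.

By consistency, $a_i=H(Y_i^S\mid Y^S_{S\setminus i})$ does not depend on $S\ni i$. Let $b_i=(d_i-1)a_i$, where $d_i$ is the number of blocks containing $i$. For $i\in T\in\mathcal K$ put $\Sigma_i^T=(Y^T,X_{N\setminus i})$. Any other block containing $i$ meets $T$ only in $i$, so
$$I(Y^T;X_{N\setminus T})=0,\qquad H(X_i\mid\Sigma_i^T)=H(X_i\mid Y_i^T,X_{N\setminus T})=b_i.\tag{4.1}$$

Consider a tropical tuple $w$ with entries $Y_i^S$ and additional entries $W_i$, $i\in N$. Write $w_Y$ for its restriction to the $Y_i^S$. Its *defect* $\Delta(w)$ is the largest of the numbers
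$$H(W_i\mid X_i),\qquad |H(W_i)-b_i|,\qquad |H(W_i\mid\Sigma_i^T)-b_i|.$$

**Lemma 4.2.** *The tuple $x=[X_N\mid W_N]$ satisfies $\|x\|\le\|w_Y\|$ and, for every block $T$,*
$$\kappa(c_Tx,y_T)\le C\big(\Delta(w)+\kappa(w_Y,y)\big).$$

*Proof.* The first claim is clear. For the second, suppose first that $\Delta(w)=0$ and $w_Y=y$. We have $c_Tx=[X_T\mid Q]$ with $Q=(X_{N\setminus T},W_N)$. Each $W_j$ is determined by $X_j$, so the chain rule gives
$$H(W_T\mid X_{N\setminus T},Y^T)\ge\sum_{i\in T}H(W_i\mid\Sigma_i^T)=\sum_{i\in T}b_i\ge H(W_T).$$
Together with (4.1), this gives $I(Y^T;Q)=0$. For $i\in T$ we also have
$$H(X_i\mid Y_i^T,Q)\le H(X_i\mid Y_i^T,X_{N\setminus T})-H(W_i\mid\Sigma_i^T)=0,$$
and $Y_i^T$ is a part of $X_i$. Lemma 2.3 now gives $c_Tx=y_T$.

In general, each entropy relation used above holds up to $C(\Delta(w)+\kappa(w_Y,y))$, and Lemma 2.3 gives the stated bound. ∎

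*Proof of Proposition 4.1.* Approximate $y$ by a rational tuple and let $W_i$ be a hash of $X_i$ at rate $b_i$. By (4.1), the defect can be made arbitrarily small. Lemma 4.2 then gives bounded realizability.

Now let $y$ be discrete. Group its series as $y=z_1+z_2+\cdots$, with $z_k$ rational, so that the tail after the $k$-th term has norm at most $2^{-k}$. Let $y^{(k)}$ be the $k$-th partial sum and $\varepsilon_k=2^{1-k}$. Below, $\Sigma$ ranges over a constant and the variables $\Sigma_i^T$. In $y^{(k)}$ we have $H(X_i\mid\Sigma)\ge b_i-2^{-k}$.

We construct rational extensions $w_k$ of $y^{(k)}$ in which $W_i$ is a function of $X_i$ and $\Delta(w_k)\le\varepsilon_k$. For $k=1$, hash as above.

Given $w_k$, add the summand $z_{k+1}$ and leave the $W_i$ unchanged. Let $G_i$ be a hash of $X_i$ at rate $\varepsilon_k$. Up to arbitrarily small errors,
$$H(W_i,G_i\mid\Sigma)=\min\{H(W_i\mid\Sigma)+\varepsilon_k,\ H(X_i\mid\Sigma)\}\ge b_i-2^{-k-1},$$
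and $H(W_i,G_i)\le b_i+2\varepsilon_k$.

Let $W_i'$ be a hash of $(W_i,G_i)$ at rate $b_i$, and define $w_{k+1}$ using the $W'_i$. Its defect is at most $\varepsilon_{k+1}$, and
$$D(W_i,W_i')\le2H(W_i,G_i)-H(W_i)-H(W'_i)\le6\varepsilon_k.$$
Hence $\kappa(w_k,w_{k+1})\le C2^{-k}$. By completeness the $w_k$ converge to an extension of $y$ with defect zero, and Lemma 4.2 applies to it. ∎

## 5. Two conditionals that need infinite entropy

**Proposition 5.1.** *There is a consistent pair of discrete tuples $y_{ABU},y_{ABV}$, on the blocks $\{A,B,U\}$ and $\{A,B,V\}$, that is not boundedly realizable.*

In our example $A$ equips $B$ with a canonical flag of quotients. Resampling $U$ moves the odd members of the flag, and resampling $V$ moves the even ones. Alternating the two moves resembles following a reduced gallery in a flag variety. For a flag of length $R$, such a walk accumulates entropy of order $R^2$, while the data have entropy of order $R$.

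### 5.1. The construction

For $t\ge1$ let $R=R_t=4^t$ and $\ell=\ell_t=2R$. Let $\mathbb F$ be the field with $2^\ell$ elements, identified additively with strings of $\ell$ bits.

The pairs $(t,j)$ with $1\le j\le R_t$ are called *levels* and are ordered lexicographically. Fix probabilities $p_{t,j}\in(0,1)$ that decrease strictly in this order.

Define a triple $\mathcal M_t'=(A,B,U)$ from three independent ingredients:

- $Z=(Z_1,\dots,Z_R)$ is uniform in $\mathbb F^R$;
- $J$ is a random set of bit positions of $Z$, containing each position of $Z_j$ independently with probability $p_{t,j}$;
- $U$ consists of independent uniform elements $U_j\in\mathbb F$, one for each odd $j<R$.

Let $A=(J,Z_J)$, where $Z_J$ lists the bits in the positions $J$. Let
$$B_j=Z_j+U_jZ_{j+1}\quad\text{for odd }j<R,\qquad B_j=Z_j\quad\text{otherwise}.$$
Define $\mathcal M''_t=(A,B,V)$ in the same way, with even $j<R$ in place of odd $j<R$. Set
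$$y_{ABU}=\sum_t\frac{8^{-t}}{\ell_t}\,\vec{\mathcal M}'_t,\qquad y_{ABV}=\sum_t\frac{8^{-t}}{\ell_t}\,\vec{\mathcal M}''_t.$$
The $t$-th terms have norm at most $4\cdot2^{-t}$, so both series converge.

For each value of $U$, the map $Z\mapsto B$ is a bijection. Thus $B$ is independent of $U$, and every fibre of $(A,B)$ over $U$ is isomorphic to $(A,Z)$. The same holds for $V$, so the pair is consistent.

### 5.2. Charts

Suppose a bounded sequence $x_\nu$ realizes the pair in the limit. We may take the $x_\nu$ rational. Truncate the two series at indices tending to infinity with $\nu$, and apply Lemma 2.1 twice.

For each $\nu$ we obtain an integer $n=n_\nu\to\infty$ and classical variables $A,B,U,V$. The variable $E=(U,V)$ satisfies
$$H(E)\le Kn,$$
with $K$ independent of $\nu$. We also obtain two charts, $(A',B',U')$ and $(A'',B'',V'')$, which we place on one probability space.

The first chart is independent of $V$ and is a product of $m_t=8^{-t}n/\ell_t$ copies of $\mathcal M'_t$, for each $t$ in the truncation. The second is independent of $U$ and is the corresponding product of the $\mathcal M''_t$. Denote their ingredients by $Z',J'$ and $Z'',J''$. Each of $Z'$ and $Z''$ has at most $n$ bits.

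The signs $\approx$ and $\lesssim$ will mean equality and inequality up to $o(n)$ as $\nu\to\infty$. We say that $X$ is *almost a function* of $Y$ if $H(X\mid Y)\approx0$. The chart property reads
$$D(A,A'\mid V)\approx D(B,B'\mid V)\approx D(U,U'\mid V)\approx0,$$
and likewise for the second chart. In particular, $E$ is interchangeable with $(U',V)$ and with $(U,V'')$. It follows that
$$I(A',Z';E)\approx I(A'',Z'';E)\approx0,\tag{5.1}$$
$$D(A',A''\mid E)\approx D(Z',B\mid E)\approx D(Z'',B\mid E)\approx0,\tag{5.2}$$
$$I(B;U\mid V)\approx I(B;V\mid U)\approx0.\tag{5.3}$$

A priori, the two charts may identify the fibres in unrelated ways. The next lemma shows that they must agree on the flag of levels.

**Lemma 5.2.** *For every fixed level $\lambda$ we have $D(Z'_{\le\lambda},Z''_{\le\lambda}\mid E)\approx0$.*

*Proof.* Let $F=(Z''_{\le\lambda},E)$. For each level $\mu$ put
$$h_\mu=H(Z'_\mu),\qquad g_\mu=I(F;Z'_\mu\mid Z'_{<\mu})\in[0,h_\mu].$$
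By (5.1) and (5.2),
$$\sum_\mu g_\mu=I(F;Z')\approx\sum_{\mu\le\lambda}h_\mu,\qquad I(F;A')\approx I(Z''_{\le\lambda};A'')=\sum_{\mu\le\lambda}p_\mu h_\mu,\tag{5.4}$$
and also $I(J';F,Z')\approx0$.

We use Marton's inequality [Mar86]: a law on $\{0,1\}^L$ with divergence $d$ from a product law can be coupled to that product law at expected Hamming distance at most $\sqrt{Ld}$. Apply it conditionally on $(F,Z')$. This gives a copy $\tilde J$ of $J'$ that is independent of $(F,Z')$ and differs from $J'$ in $o(n)$ positions on average.

By Fano's inequality, $\tilde A=(\tilde J,Z'_{\tilde J})$ satisfies $D(A',\tilde A)\approx0$. Order the bits $\zeta_c$ of $Z'$ by level. They are independent, so $I(F;\zeta_c\mid\zeta_I)\le I(F;\zeta_c\mid\zeta_{<c})$ for any set $I$ of earlier positions. The chain rule therefore gives
$$I(F;A')\approx I(F;Z'_{\tilde J}\mid\tilde J)\le\sum_\mu p_\mu g_\mu.\tag{5.5}$$

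Put $\alpha=H(Z'_{\le\lambda}\mid F)=\sum_{\mu\le\lambda}(h_\mu-g_\mu)$. By (5.4), $\sum_{\mu>\lambda}g_\mu\approx\alpha$. If $\lambda^+$ is the level after $\lambda$, then (5.4) and (5.5) yield
$$p_\lambda\alpha\le\sum_{\mu\le\lambda}p_\mu(h_\mu-g_\mu)\lesssim\sum_{\mu>\lambda}p_\mu g_\mu\lesssim p_{\lambda^+}\alpha.$$
Hence $\alpha\approx0$. The other direction is symmetric. ∎

### 5.3. The alternating walk

Fix $t$, and write $R=R_t$, $\ell=\ell_t$, $m=m_t$ and
$$h=m\ell=8^{-t}n.$$
A subscript $j$ now refers to the level $(t,j)$ in all $m$ copies, and so denotes a vector in $\mathbb F^m$. Products of such vectors are taken coordinatewise. A subscript $\le j$ includes all levels up to $(t,j)$.

For random $\sigma,\sigma^*,\xi\in\mathbb F^m$ we have
$$H(\sigma\mid\sigma^*)+H\big(\xi\mid(\sigma+\sigma^*)\xi,\ \sigma,\ \sigma^*\big)\le h+m.\tag{5.6}$$
Indeed, let $e$ be the expected number of coordinates where $\sigma$ and $\sigma^*$ agree. The first term is at most $m+\ell(m-e)$, and the second is at most $\ell e$.

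Let $\Omega$ be the collection of $A,B,U,V$ and both charts. We construct copies $\Omega_0,\dots,\Omega_R$ of $\Omega$. At step $k$, let $(P_k,\beta,\sigma,Z)$ denote the following entries of $\Omega_k$:
$$(V,B',U',Z')\ \text{ if $k$ is even},\qquad(U,B'',V'',Z'')\ \text{ if $k$ is odd}.$$
To obtain $\Omega_{k+1}$, keep $(B,P_k,\beta)$ and resample everything else from its conditional law given these three variables, independently of the past. All copies share $B$. Let $E_k$ be the variable $E$ of $\Omega_k$, and let $\mathbf E=(E_0,\dots,E_R)$.

For even $k$,
$$H(E_{k+1}\mid\Omega_0,\dots,\Omega_k)=H(E\mid B,V,B')\approx H(U')\approx H(E\mid V),$$
and the odd case is symmetric. Thus
$$I(E_{k+1};\Omega_0,\dots,\Omega_k\mid P_k)\approx0.\tag{5.7}$$
It follows that $H(B\mid\mathbf E)\approx H(B\mid E_0)$. All pairs $(B,E_k)$ have the same law, so (5.3) gives
$$I(B;\mathbf E\mid\mathbf E')\approx0\quad\text{for any part $\mathbf E'$ of $\mathbf E$ that contains some $P_k$.}\tag{5.8}$$

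Let $F^k_j$ be the variable $Z'_{\le j}$ of $\Omega_k$. It is almost a function of $(B,E_k)$. By Lemma 5.2, given $E_k$ it can be read in either chart.

Fix an odd $i<R$ and put $\Theta=F^0_i$. For $0\le k<i$ let $j=i-k$. Since $j+k$ is odd, at step $k$ we have
$$Z_j=\beta_j+\sigma_j\beta_{j+1},\qquad Z_{j+1}=\beta_{j+1}.\tag{5.9}$$

**Lemma 5.3.** *For these $i,k,j$,*
$$H(F^k_j\mid\Theta,\mathbf E)\approx0,\qquad H(F^k_{j+1}\mid\Theta,\mathbf E)\gtrsim h-km.$$

*Proof.* For $k=0$ the first statement is trivial, and the second follows from (5.1) and (5.8).

Assume both hold for $k$, with $k+1<i$. Let $\tilde\sigma,\tilde Z$ be the entries of $\Omega_{k+1}$ that correspond to $\sigma,Z$, in the same chart. Both $\sigma$ and $\tilde\sigma$ are almost functions of $\mathbf E$.

Given $\sigma$ and $\tilde\sigma$, both $Z_{\le j-1}$ and $\tilde Z_{\le j-1}$ are in bijection with $\beta_{\le j-1}$. This proves the first statement for $k+1$.

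The variable $\tilde\sigma$ is uniform and has almost full entropy given $\Omega_k$, so $H(\tilde\sigma_j\mid\sigma_j)\approx h$. By (5.9), $Z_j+\tilde Z_j=(\sigma_j+\tilde\sigma_j)Z_{j+1}$. Then (5.6) gives $H(Z_{j+1}\mid Z_j,\tilde Z_j,\mathbf E)\lesssim m$. Therefore
$$h-km\lesssim H(F^k_{j+1}\mid\Theta,\mathbf E)\lesssim H(\tilde Z_j\mid\Theta,\mathbf E)+m\lesssim H(F^{k+1}_j\mid\Theta,\mathbf E)+m,$$
which is the second statement for $k+1$. ∎

The next lemma says that the starting point of the walk nearly determines part of the variable about to be resampled.

**Lemma 5.4.** *For the same $i,k,j$ we have $H(\sigma_j\mid E_0,P_k)\lesssim(k+1)m$.*

*Proof.* Put $Q=(E_0,P_k,\Theta)$. The pair $(\beta,\Theta)$ is almost a function of $(B,E_0,P_k)$. So (5.8) gives $I(\sigma;\beta,\Theta\mid E_0,P_k)\approx0$, and hence
$$I(\sigma;\beta\mid Q)\approx0,\qquad H(\sigma_j\mid E_0,P_k)\approx H(\sigma_j\mid Q,\beta).\tag{5.10}$$
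Similarly, $(Z_j,\Theta)$ is almost a function of $(B,E_0,E_k)$. By (5.8) and Lemma 5.3,
$$H(Z_j\mid Q,\sigma)\approx H(Z_j\mid\Theta,E_0,E_k)\approx H(Z_j\mid\Theta,\mathbf E)\approx0.$$
Lemma 5.3 also gives $H(\beta_{j+1}\mid Q)\ge H(Z_{j+1}\mid\Theta,\mathbf E)\gtrsim h-km$.

Let $\sigma^*$ be a conditionally independent copy of $\sigma$ over $(Q,\beta)$. Then
$$I(\sigma,\sigma^*;\beta\mid Q)\le2I(\sigma;\beta\mid Q)\approx0.$$
Both $\beta_j+\sigma_j\beta_{j+1}$ and $\beta_j+\sigma^*_j\beta_{j+1}$ are almost functions of $(Q,\sigma,\sigma^*)$, and so is their sum. Consequently
$$H\big(\beta_{j+1}\mid(\sigma_j+\sigma_j^*)\beta_{j+1},\sigma_j,\sigma_j^*\big)\gtrsim H(\beta_{j+1}\mid Q,\sigma,\sigma^*)\gtrsim h-km.$$
By (5.6), $H(\sigma_j\mid\sigma^*_j)\lesssim(k+1)m$. Finally, conditional independence gives $H(\sigma_j\mid Q,\beta)\le H(\sigma_j\mid\sigma_j^*)$, and (5.10) finishes the proof. ∎

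*Proof of Proposition 5.1.* The variable $P_k$ is a part of both $E_k$ and $E_{k+1}$. By (5.7),
$$H(E_{k+1}\mid E_0)-H(E_k\mid E_0)\approx I(E_k;E_0\mid P_k)\gtrsim\sum_jI(\sigma_j;E_0\mid P_k).$$
The sum is over $j=i-k$ with $i$ odd and $k<i<R$. The last step uses that the $\sigma_j$ are independent given $P_k$.

Each $\sigma_j$ has entropy $h=2Rm$ given $P_k$. By Lemma 5.4, each summand is therefore $\gtrsim h/2$. The total number of pairs $(i,k)$ is $1+3+\dots+(R-1)=R^2/4$. Summing over $k$ gives
$$Kn\ge H(E_R\mid E_0)\gtrsim\frac{R^2h}{8}=\frac{2^t}{8}\,n.$$
Thus $K\ge2^t/8$ for every $t$, a contradiction. ∎

### 5.4. General non-linear patterns

**Lemma 5.5.** *The pair of Proposition 5.1 extends to a consistent discrete family on all four triples in $\{A,B,U,V\}$.*

*Proof.* We work with one $t$ at a time and then sum with the same weights. Write $\mathcal M_t'=(A',B',U)$ and $\mathcal M''_t=(A'',B'',V)$.

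For the block $\{A,U,V\}$, couple the two triples conditionally independently over their common marginal $(J,B)$, and take
$$[(A',A''),U,V\mid B].$$
Here $V$ is independent of $\mathcal M'_t$. Given $(B,V)$, the variable $A''$ is a function of $J$, hence of $A'$. So the conditional on $\{A,U\}$ is $[A',U\mid B']$, as required. The case of $\{A,V\}$ is symmetric.

For the block $\{B,U,V\}$, observe that given $(A',U)$, the bits $B'_{J^c}$ are uniform and determine $B'$. Indeed, one first reads off the missing bits of the even levels of $Z$, and then those of the odd levels. The same holds for $\mathcal M_t''$, with the parities exchanged.

Couple the triples conditionally independently over $(J,B_{J^c})$, and take
$$[(B',B''),U,V\mid A',A''].$$
Given $J$, the pair $(A'',V)$ is independent of $\mathcal M'_t$. Given $(A'',V)$, the variable $B''$ is a function of $B'$. So the conditional on $\{B,U\}$ is $[B',U\mid A']$, and the case of $\{B,V\}$ is symmetric.

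In both constructions, the conditional on $\{U,V\}$ is the independent sum of $[U\mid A',B']$ and $[V\mid A'',B'']$. All the new terms are discrete, and their weighted norms are summable. ∎

*Proof of Theorem 3.1.* For linear patterns use Proposition 4.1. Otherwise, choose distinct blocks $S,T$ with $|S\cap T|\ge2$. Split $S\cap T$ into non-empty sets $N_A,N_B$, and let $N_U=S\setminus T$ and $N_V=T\setminus S$.

By Lemma 5.5 and conditioning, we have discrete tuples $\bar y_I$ for all proper subsets $I$ of $\{A,B,U,V\}$, with $c_{I'}\bar y_I=\bar y_{I'}$.

For a subset $L$ of a block, put $\bar L=\{\xi:N_\xi\subset L\}$. This is a proper subset, since no block contains $S\cup T$. Define $y_L$ by placing the entry $\xi$ of $\bar y_{\bar L}$ at every index of $N_\xi$, for each $\xi\in\bar L$, and constants at the other indices.

Conditioning on one copy of an entry makes its other copies constant. Hence $c_{L'}y_L=y_{L'}$ for $L'\subset L$, and we obtain a consistent discrete family on $\mathcal K$.

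Suppose a bounded sequence realized this family in the limit. The corresponding tuples
$$[X_{N_A},X_{N_B},X_{N_U},X_{N_V}\mid X_{N\setminus(S\cup T)}]$$
would boundedly realize $y_{ABU}$ and $y_{ABV}$. This contradicts Proposition 5.1. ∎

## 6. Gluing in the limit

**Proposition 6.1.** *Let $N=S\cup T$ and $I=S\cap T$. Suppose $y_S\in\mathbf P[S]$ and $y_T\in\mathbf P[T]$ satisfy $\kappa(c_Iy_S,c_Iy_T)<\varepsilon$. Then there is $x\in\mathbf P[N]$ with*
$$\kappa(c_Sx,y_S)\le C\varepsilon,\qquad\kappa(c_Tx,y_T)\le C\varepsilon.$$

The proof hides the overlap behind random permutations, in the spirit of Neumann's permutational products of groups [Neu60].

*Proof.* First let $S=I\cup\{u\}$ and $T=I\cup\{v\}$. We may assume that $y_S$ and $y_T$ are rational, represented at a large scale $n$ by tuples $(Y'_I,U)$ and $(Y''_I,V)$.

Choose a rational tuple close to both conditionals on $I$. By Lemma 2.1 it gives a chart for each of the two tuples. Couple them conditionally independently over this common chart. Then $V$ is independent of $(Y'_I,U)$, $U$ is independent of $(Y''_I,V)$, and
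$$D(Y'_i,Y''_i\mid U,V)\le C\varepsilon n\qquad(i\in I).$$

For any variables $X$ and $\Sigma$, list the values of $X$ in order of decreasing conditional probability given $\Sigma$. The rank of $X$ in this list has entropy at most $2H(X\mid\Sigma)+1$. This is because the $r$-th value has conditional probability at most $1/r$, and $\sum r^{-2}<2$.

Let $W$ consist of the ranks of $Y'_i$ given $(Y''_i,U,V)$ and of $Y''_i$ given $(Y'_i,U,V)$, for all $i\in I$. Then $H(W)\le C\varepsilon n$ for large $n$. Given $(U,V,W)$, the variables $Y_i'$ and $Y''_i$ determine each other. After placing their values in one finite set, we have $Y'_i=\psi_i(Y''_i)$ for permutations $\psi_i$ that depend only on $(U,V,W)$.

Let $\varphi'_i$ be independent uniform permutations of these sets, independent of everything so far. Put $\varphi_i''=\varphi'_i\circ\psi_i$. The family $\varphi''$ is then also independent of $(Y'_I,Y''_I,U,V,W)$. Define
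$$X_i=\varphi'_i(Y'_i)=\varphi_i''(Y''_i),\qquad X_u=(U,\varphi''),\qquad X_v=(V,\varphi'),$$
and let $x=\frac1n[X_N\mid W]$.

Given $Q=(X_v,W)$, the variable $X_i$ is in bijection with $Y_i'$, and $X_u$ is in bijection with $U$. Moreover, $I(Y'_I,U;Q)\le H(W)$. Lemma 2.3 gives $\kappa(c_Sx,y_S)\le C\varepsilon$, and the bound for $T$ is symmetric.

In general, let $S\setminus I=\{u_1,\dots,u_a\}$ and $T\setminus I=\{v_1,\dots,v_b\}$. We construct tuples $x_{r,s}$ on $I\cup\{u_1,\dots,u_r,v_1,\dots,v_s\}$. Take the $x_{r,0}$ to be conditionals of $y_S$, and the $x_{0,s}$, $s\ge1$, to be conditionals of $y_T$.

Inductively, $x_{r-1,s}$ and $x_{r,s-1}$ both have conditionals within $C\varepsilon$ of $x_{r-1,s-1}$. The case already proved glues them into $x_{r,s}$. Conditioning is Lipschitz and the number of steps is bounded in terms of $|N|$, so $x=x_{a,b}$ has the required properties. ∎

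*Proof of Theorem 3.2.* Add the blocks in an acyclic order. Each new block meets the union of the earlier ones inside one earlier block. By consistency, an approximate realization of the earlier blocks nearly agrees with the new datum on this overlap. Proposition 6.1 adds the new block and multiplies the error by at most a constant. The initial error can be arbitrarily small. ∎

**Remark 6.2.** Some hypothesis on the pattern is needed in Theorem 3.2. Prescribe conditionals on all four triples in $\{A,B,U,V\}$ as follows.

- Given $A$, or given $B$, the other three variables are two independent bits and their sum.
- Given $U$, or given $V$, the variables $A,B$ are independent bits and the remaining variable is $(A,B)$.

These are the contractions of the Vámos polymatroid, and they are consistent. Along a sequence realizing them in the limit, the quantity
$$I(U;V)+I(U;A,B)+3I(A;B\mid U)+I(A;B\mid V)-2I(A;B)$$
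would tend to $-1$. It is non-negative by the Zhang–Yeung inequality [ZY98]. Which patterns satisfy the conclusion of Theorem 3.2 remains open.
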